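\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hd}{{\mathcal H^d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lc}{L_{\mathrm{cpl}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of Uniform-in-Time Propagation of Chaos\\
for Langevin-Regularized SVGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

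\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Banerjee and Kim that, for a target
satisfying a log-Sobolev inequality, Langevin-regularized Stein variational
gradient descent propagates chaos uniformly in time, at a polynomial rate, in
kernel Stein discrepancy, Wasserstein distance and total variation. The
finite-time estimate comes from a synchronous coupling. Because the kernel is
bounded, the random coefficient in Gr\"onwall's inequality can be replaced by
its mean, at a cost controlled by a variance. The long-time estimate comes
from alternating the deterministic flow with the Langevin diffusion. Neither
step uses exponential moments or regularity of densities.

The resulting exponent is explicit and improves on the one Banerjee and Kim
obtain by coupling. Their dissipativity and sub-Gaussian hypotheses are
needed only to bound the i.i.d.\ Wasserstein sampling error. Under those
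hypotheses, a brief further argument also improves the exponents given by
their entropy method.
\end{abstract}

\section{Introduction}

\subsection{Background: SVGD with Langevin noise}

Stein variational gradient descent (SVGD) \cite{LW} approximates a law
$\pi(dx)\propto e^{-V(x)}dx$ on $\R^d$ by the empirical measure of $N$
particles. A positive-definite kernel $k$ determines their velocity field,
\[
 v_\rho(x):=\int B(x,y)\,\rho(dy),\qquad
 B(x,y):=-k(x,y)\nabla V(y)+\nabla_2k(x,y).
\]
Adding a Langevin diffusion of strength $\eps>0$, as in \cite{ZZCC,PBS}, gives
\begin{equation}\label{eq:particle}
 dX_i=\{v_{\mu_t^N}(X_i)-\eps\nabla V(X_i)\}\,dt+\sqrt{2\eps}\,dW_i,
 \qquad \mu_t^N:=\frac1N\sum_{j=1}^N\delta_{X_j(t)}.
\end{equation}
Here the $X_i(0)\sim\mu_0$ and the Brownian motions $W_i$ are all
independent. The mean-field limit is
\begin{equation}\label{eq:mf}
 d\bar X=\{v_{\mu_t}(\bar X)-\eps\nabla V(\bar X)\}\,dt+\sqrt{2\eps}\,dW,
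 \qquad \mu_t:=\Law(\bar X(t)).
\end{equation}

For $\eps=0$, Banerjee, Balasubramanian and Ghosal \cite{BBG} obtained
time-averaged rates from the entropy of the joint particle law relative to
$\pi^{\otimes N}$. Uniform-in-time results for SVGD appear in \cite{BBK}, for
time averages or finite-rank kernels, and in \cite{TdH}, for target-adapted
Green--Bessel kernels. For $\eps>0$, Priser, Bianchi and Salim \cite{PBS}
showed that $\mu_t\to\pi$ exponentially fast when $\pi$ satisfies a
log-Sobolev inequality (LSI).

\subsection{Uniform-in-time propagation of chaos}

Banerjee and Kim \cite{BK} proved that, under an LSI with constant $\alpha$,
the distance between \eqref{eq:particle} and \eqref{eq:mf} is at most a
negative power of $N$ at all times. They require neither convexity nor a
small interaction, and theirs is the only proof known to us. It uses the
cutoff argument of \cite{BBK} (see also \cite{GM}): a finite-time bound
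$e^{Lt}/N$ and a long-time bound $e^{-2\eps\alpha t}+1/N$ combine to give
$N^{-\theta(L)}$, where
\[
 \theta(L):=\frac{2\eps\alpha}{L+2\eps\alpha}.
\]

The work lies in these two inputs. Since $\nabla V$ is unbounded, $B$ need
not be Lipschitz, and the synchronous coupling of \cite{Sz} leads to a
Gr\"onwall inequality with a random coefficient. In \cite{BK} this is handled
by sub-Gaussian estimates for $\mu_t$, an exponential law of large numbers,
and an exponential moment on path space. Total variation is treated by a
second finite-time argument. The long-time bound uses entropy identities for
both \eqref{eq:particle} and \eqref{eq:mf}, justified by Schauder estimates
and localization.

\subsection{Main contributions}

We keep the cutoff argument and simplify both of its inputs.

\medskip
\textbf{1. A Gr\"onwall inequality with a deterministic coefficient.}
Let $z$ be the largest distance between a particle $X_j$ and its mean-field
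copy $\bar X_j$. As $k$ is bounded as well as Lipschitz, the non-Lipschitz
part of the drift error is of order $\min\{z,1\}\,g_N$, where
$g_N=N^{-1}\sum_j\|\nabla V(\bar X_j)\|$. We use
\begin{equation}\label{eq:trick}
 \min\{z,1\}\,g_N\le z\,\E g_N+|g_N-\E g_N|.
\end{equation}
The coefficient of $z$ is now deterministic, and the remainder is
$O(N^{-1/2})$ in $L^2$. The same estimate bounds the drift error in
Girsanov's formula, so it also gives total variation.

The maximum over particles is a familiar distance in mean-field limits
\cite{BP}. Concentration of empirical moments has been used to handle locally
Lipschitz coefficients in \cite{GHV,Va}, through exceptional events or
stopping times. Inequality \eqref{eq:trick} takes the place of those devices
and needs only second moments.

\medskip
\textbf{2. One entropy inequality, proved by splitting.}
By the divergence identity of \cite{BBG}, deterministic SVGD increases the
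joint entropy at a rate bounded independently of $N$. The Langevin diffusion
contracts that entropy. Classical Lie--Trotter splitting combines the two
facts, without differentiating a density. Letting $N\to\infty$ then gives the
mean-field entropy decay.

\medskip
\textbf{Summary of results.}
The main result of \cite{BK} is the set of uniform-in-time bounds in its
Table~2 (Theorems 6.3, 6.4, 6.9, 7.3 and Corollaries 7.7, 7.14 there). These
involve a coupling growth rate $\Lc$, an entropy growth rate $\kappa$, and a
growth rate $\ell$ for the transport constant of $\mu_t$.
Theorem~\ref{thm:main} proves all four types of bound, under weaker
hypotheses, with a single explicit growth rate $2\Lambda\le\Lc$. For some
kernels $\kappa$ is smaller than $2\Lambda$, so in Theorem~\ref{thm:entropy}
we also recover and improve the exponents involving $\kappa$. That supplement
is the only place where we use an exponential concentration inequality.
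Table~\ref{tab:rates} gives the comparison.

\begin{table}[ht]
\centering
\caption{Uniform-in-time bounds, with $P^{(n)}_{N,t}$ the law of $n$
particles and $r_{N,d}$ the i.i.d.\ sampling rate. Smaller $L$ is better.}
\label{tab:rates}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Discrepancy & Order & $L$ in \cite{BK} & Theorem~\ref{thm:main}
 & Theorem~\ref{thm:entropy}\\
\midrule
$W_2^2(P^{(n)}_{N,t},\mu_t^{\otimes n})$ & $N^{-\theta(L)}$
 & $\Lc$ or $\kappa+\ell$ & $2\Lambda$ & $\kappa/2+\ell$\\
$\E W_2^2(\mu_t^N,\mu_t)$ & $N^{-\theta(L)}+r_{N,d}$
 & $\Lc$ or $\kappa+\ell$ & $2\Lambda$ & $\kappa/2+\ell$\\
$\E\,\KSD_\pi(\mu_t^N,\mu_t)$ & $N^{-\theta(L)/2}$
 & $\Lc$ or $2\kappa$ & $2\Lambda$ & $\kappa/2$\\
$\|P^{(n)}_{N,t}-\mu_t^{\otimes n}\|_\TV$ & $N^{-\theta(L)/2}$
 & $\kappa$ & $2\Lambda$ & $\kappa/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}

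Sections~\ref{sec:setup} and~\ref{sec:assumptions} contain notation, standard
facts and hypotheses. The long-time and finite-time bounds are proved in
Sections~\ref{sec:target} and~\ref{sec:finite} and combined in
Section~\ref{sec:cutoff}. Section~\ref{sec:entropy} treats $\kappa$ and
compares the exponents. No result of \cite{BK} is assumed.

\section{Setup and notation}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and operator norms,
$m_2(\rho):=\int\|x\|^2d\rho$, and $\mathcal P_2$ for the laws with
$m_2<\infty$. For $x\in(\R^d)^N$ put $\mu_x^N:=N^{-1}\sum_i\delta_{x_i}$ and
$U(x):=\sum_iV(x_i)$, so that $\Pi_N:=\pi^{\otimes N}\propto e^{-U}$. The law
$P_t^N$ of $X(t):=(X_1(t),\dots,X_N(t))$ is exchangeable, and
$P_{N,t}^{(n)}$ is its $n$-particle marginal. Let $\mathcal H$ be the
reproducing kernel Hilbert space of $k$, and let $\xi(y):=B(\cdot,y)\in\Hd$.
Then $v_\rho=\int\xi\,d\rho$, and the kernel Stein discrepancy is
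\[
 \KSD_\pi(\rho,\nu):=\|v_\rho-v_\nu\|_\Hd .
\]
The LSI with constant $\alpha$ states that
$2\alpha\,\KL(\nu\|\pi)\le4\int\|\nabla\sqrt{d\nu/d\pi}\|^2d\pi$ for all
$\nu\ll\pi$. We write $\rho\in T_2(c)$ if
$W_2^2(\cdot,\rho)\le2c\,\KL(\cdot\|\rho)$. Constants $C$ do not depend on
$N$, $n$ or $t$.

We use the following standard facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F:lsi}
Suppose that $V\in C^3$ has bounded Hessian and $\pi$ satisfies the LSI with
constant $\alpha$. Then so does $\Pi_N$, and running the diffusion
$dY=-\eps\nabla U(Y)dt+\sqrt{2\eps}\,dW$ for time $h$ multiplies
$\KL(\cdot\|\Pi_N)$ by at most $e^{-2\eps\alpha h}$ \cite[Section 5.2]{BGL}.
Moreover $\Pi_N\in T_2(1/\alpha)$ \cite{OV}.

\item\label{F:kl}
Relative entropy is weakly lower semicontinuous, and
$\int f\,dP\le\KL(P\|Q)+\log\int e^fdQ$ for $f\ge0$ \cite[Chapter 2]{BD}. It
is superadditive over disjoint blocks of coordinates when the reference law
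is a product \cite{Cs}. With Pinsker's inequality and
$\lfloor N/n\rfloor\ge N/(2n)$, this gives, for exchangeable $P$ and
$1\le n\le N$,
\begin{equation}\label{eq:blocks}
 \KL(P^{(1)}\|\rho)\le\frac1N\KL(P\|\rho^{\otimes N}),\qquad
 \|P^{(n)}-\rho^{\otimes n}\|_\TV^2\le\frac nN\KL(P\|\rho^{\otimes N}).
\end{equation}

\item\label{F:girsanov}
If $W$ is a Brownian motion and $u$ is progressively measurable, the law of
$W+\int_0^\cdot u_s\,ds$ on $[0,t]$ has entropy at most
$\frac12\E\int_0^t\|u_s\|^2ds$ relative to Wiener measure. This is a form of
Girsanov's theorem \cite[Proposition 1]{Le}.

\item\label{F:FG}
Let $s_N(\rho):=\E W_2^2(\mu_Y^N,\rho)$, where $Y\sim\rho^{\otimes N}$. Then
$s_N(\rho)\le C_d(\int\|x\|^6d\rho)^{1/3}r_{N,d}$, where $r_{N,d}$ equals
$N^{-1/2}$ for $d<4$, $N^{-1/2}\log(1+N)$ for $d=4$, and $N^{-2/d}$ for $d>4$
\cite[Theorem 1]{FG}.

\item\label{F:rkhs}
If $k\in C_b^{2r}$, then $y\mapsto k(\cdot,y)$ is a $C_b^r$ map into
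$\mathcal H$, and
$\langle f,\partial_2^\beta k(\cdot,y)\rangle_{\mathcal H}=\partial^\beta f(y)$
for $f\in\mathcal H$ and $|\beta|\le r$ \cite[Section 4.3]{SC}.
\end{enumerate}

\section{Assumptions and well-posedness}\label{sec:assumptions}

The first assumption is in force throughout. The second is used only where
it is named.

\begin{assumption}[Target, initial law and kernel]\label{ass:core}
The potential $V$ is $C^3$ with $\|\nabla^2V\|_\infty\le L_V$, the target
$\pi\in\mathcal P_2$ satisfies the LSI with constant $\alpha>0$, and
$\KL(\mu_0\|\pi)<\infty$. The kernel $k\in C_b^2$ is symmetric and positive
definite, and there is a constant $C^\star\ge0$ such that, for all $x$,
\[
 C^\star(x):=\nabla_2k(x,x)\cdot\nabla V(x)+k(x,x)\Delta V(x)-\Delta_2k(x,x)
 \le C^\star .
\]
\end{assumption}

\begin{assumption}[Tails]\label{ass:tails}
For some $m,m',a_0>0$, we have $x\cdot\nabla V(x)\ge m\|x\|^2-m'$ for all $x$,
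and $\int e^{a_0\|x\|^2}d\mu_0<\infty$.
\end{assumption}

Assumption~\ref{ass:core} follows from the core assumption of \cite{BK}
together with either of its kernel assumptions; the one used there for KSD
includes $k\in C_b^4$. Assumption~\ref{ass:tails} is imposed in every row of
\cite[Table 2]{BK}.

By \ref{F:rkhs} and the Lipschitz continuity of $\nabla V$, for $f\in\Hd$,
\begin{gather}
 \|f\|_\infty\le C\|f\|_\Hd,\qquad
 \|\xi(y)\|_\Hd\le C(1+\|y\|),\qquad
 \langle f,\xi(y)\rangle_\Hd=(\nabla\cdot f-\nabla V\cdot f)(y),
 \label{eq:rkhs}\\
 \|\xi(x)-\xi(y)\|_\Hd\le C(1+\|y\|)\|x-y\|\qquad\text{if }k\in C_b^4.
 \label{eq:xi-lip}
\end{gather}
Variances of independent Hilbert-valued variables add, so for
$Y\sim\rho^{\otimes N}$,
\begin{equation}\label{eq:variance}
 \E\|v_{\mu_Y^N}-v_\rho\|_\Hd^2\le C\{1+m_2(\rho)\}/N .
\end{equation}
Our growth rate is built from the constants
\[
 K_0:=\|k\|_\infty,\quad
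 K_1:=\|\nabla_1k\|_\infty+\|\nabla_2k\|_\infty,\quad
 K_2:=K_0L_V+\|\nabla^2_{12}k\|_\infty+\|\nabla^2_{22}k\|_\infty,
\]
and is given by
\begin{equation}\label{eq:Lambda}
 \Lambda:=\eps L_V+K_2+K_1\int\|\nabla V\|\,d\pi .
\end{equation}

\begin{lemma}[Increments of the interaction]\label{lem:B}
If $\|x-x'\|\le z$ and $\|y-y'\|\le z$, then
\[
 \|B(x,y)-B(x',y')\|\le K_2z+\min\{K_1z,2K_0\}\,\|\nabla V(y')\|.
\]
\end{lemma}

\begin{proof}
The difference equals
\[
 \{\nabla_2k(x,y)-\nabla_2k(x',y')\}-k(x,y)\{\nabla V(y)-\nabla V(y')\}
 -\{k(x,y)-k(x',y')\}\nabla V(y').
\]
The first two terms contribute at most $K_2z$. The increment of $k$ is at
most $K_1z$ and at most $2K_0$.
\end{proof}

Both equations are well posed. The drift of \eqref{eq:particle} is $C^1$ with
linear growth. For \eqref{eq:mf}, \ref{F:lsi} gives $\mu_0\in\mathcal P_2$,
while \eqref{eq:rkhs} and Lemma~\ref{lem:B} give
\[
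 \|v_\nu\|_\infty\le C\{1+m_2(\nu)\}^{1/2},\qquad
 \|v_\rho(x)-v_\nu(x')\|\le C\{1+m_2(\nu)\}^{1/2}\{\|x-x'\|+W_2(\rho,\nu)\}.
\]
The first bound keeps the Picard iterates bounded in $L^2$ on compact time
intervals. The second then gives their convergence, and uniqueness among
solutions with locally bounded second moments.

\section{Convergence of the particle law to the target}\label{sec:target}

The following inequality is from \cite[Theorem 4.5]{BK}. The proof below uses
no regularity of $P_t^N$.

\begin{proposition}[Joint entropy relative to the target]\label{prop:target}
For all $N\ge1$ and $t\ge0$,
\begin{equation}\label{eq:target}
 \KL(P_t^N\|\Pi_N)\le Ne^{-2\eps\alpha t}\KL(\mu_0\|\pi)
 +\frac{C^\star}{2\eps\alpha}\,(1-e^{-2\eps\alpha t}).
\end{equation}
\end{proposition}

\begin{proof}
\emph{The deterministic flow.}
Let $F_i(x):=N^{-1}\sum_jB(x_i,x_j)$. The field $F$ is $C^1$ with linear
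growth, so it generates a flow $(\phi_h)$ of $C^1$ diffeomorphisms. Fix $x$
and put $v=v_{\mu_x^N}$. The variable $x_i$ occurs in the second argument of
$B$ only in the term $j=i$, so
$\nabla_i\cdot F_i(x)=(\nabla\cdot v)(x_i)-C^\star(x_i)/N$. Summing over $i$
and using \eqref{eq:rkhs} gives the identity of \cite{BBG},
\[
 (\nabla U\cdot F-\nabla\cdot F)(x)
 =-N\|v\|_\Hd^2+\frac1N\sum_iC^\star(x_i)\le C^\star .
\]
Suppose that a law has density $f$ with respect to $\Pi_N$. By Liouville's
formula for $\det\nabla\phi_h$, its image under $\phi_h$ has a density $f_h$
with
\[
 f_h(\phi_h(x))
 =f(x)\exp\int_0^h(\nabla U\cdot F-\nabla\cdot F)(\phi_s(x))\,ds
 \le e^{C^\star h}f(x).
\]
Taking logarithms and integrating against $f\,d\Pi_N$ shows that $\phi_h$
increases $\KL(\cdot\|\Pi_N)$ by at most $C^\star h$.

\emph{Splitting.}
Fix $t>0$ and an integer $p\ge t$, and put $h=t/p$. Let $Y(0)=X(0)$. On
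$(jh,(j+1)h]$, let $Y$ be the Langevin diffusion of \ref{F:lsi}, driven by
$W=(W_i)_{i\le N}$ and started at time $jh$ from $\phi_h(Y(jh))$. The
entropies $H_j:=\KL(\Law(Y(jh))\|\Pi_N)$ satisfy
\[
 H_{j+1}\le e^{-2\eps\alpha h}(H_j+C^\star h),\qquad H_0=N\KL(\mu_0\|\pi).
\]
Since $h\sum_{j=1}^pe^{-2\eps\alpha jh}\le\int_0^te^{-2\eps\alpha s}ds$, the
right side of \eqref{eq:target} bounds $H_p$. By lower semicontinuity, it
remains to show that $Y(t)\to X(t)$ almost surely as $p\to\infty$.

Fix a sample path. For the rest of this proof, constants may depend on the
path, $N$ and $t$, but not on $h$. For $s\le t$,
\[
 Y(s)=X(0)+\sum_{jh<s}\{\phi_h(Y(jh))-Y(jh)\}
 -\eps\int_0^s\nabla U(Y(r))\,dr+\sqrt{2\eps}\,W(s).
\]
We apply Gr\"onwall's lemma for the measure $dr+h\sum_j\delta_{jh}$, which
has mass $2t$ on $[0,t)$. As $\|\phi_h(y)-y\|\le ch(1+\|y\|)$, it shows first
that $Y$ stays in a ball independent of $h$. On bounded sets, $F$ is
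Lipschitz and $\phi_h(y)-y=hF(y)+O(h^2)$. Also
$h\sum_{jh<s}F(X(jh))\to\int_0^sF(X(r))\,dr$ uniformly in $s\le t$, because
$X$ is continuous. Subtracting \eqref{eq:particle}, we find that
$D:=\|Y-X\|$ satisfies, uniformly in $s\le t$,
\[
 D(s)\le o(1)+ch\sum_{jh<s}D(jh)+c\int_0^sD(r)\,dr .
\]
The same lemma gives $D(t)\to0$.
\end{proof}

\section{Finite-time propagation of chaos}\label{sec:finite}

\subsection{Synchronous coupling in the maximum norm}

Let $\bar X_i$ solve \eqref{eq:mf} with initial value $X_i(0)$ and Brownian
motion $W_i$. These processes are i.i.d.; let $\bar\mu_t^N$ be their
empirical measure. Put
\[
 z(t):=\max_{i\le N}\|X_i(t)-\bar X_i(t)\|,\qquad
 w_t:=v_{\mu_t^N}-v_{\mu_t},\qquad
 \Lambda_t:=\eps L_V+K_2+K_1\int\|\nabla V\|\,d\mu_t .
\]

\begin{proposition}[Coupling with a deterministic coefficient]\label{prop:coupling}
There is a process $R\ge0$ with $\E R(t)^2\le C\{1+m_2(\mu_t)\}/N$ such that
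\begin{equation}\label{eq:coupling}
 \|w_t\|_\infty\le\Lambda_tz(t)+R(t),\qquad
 z(t)\le\int_0^t\exp\Big(\int_s^t\Lambda_r\,dr\Big)R(s)\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $g_N(t):=\int\|\nabla V\|\,d\bar\mu_t^N$. This is an average of i.i.d.\
variables with mean $g(t):=\int\|\nabla V\|\,d\mu_t$. Define
\[
 R(t):=2K_0|g_N(t)-g(t)|+\|v_{\bar\mu_t^N}-v_{\mu_t}\|_\infty .
\]
The bound on $\E R(t)^2$ follows from
$\operatorname{Var}g_N(t)\le N^{-1}\int\|\nabla V\|^2d\mu_t$, \eqref{eq:rkhs}
and \eqref{eq:variance}.

Let $\|x-x'\|\le z(t)$. Apply Lemma~\ref{lem:B} with
$(y,y')=(X_j(t),\bar X_j(t))$ and average over $j$. Omitting the argument
$t$, we get
\begin{align*}
 \|v_{\mu_t^N}(x)-v_{\mu_t}(x')\|
 &\le K_2z+\min\{K_1z,2K_0\}\,g_N+\|v_{\bar\mu_t^N}-v_{\mu_t}\|_\infty\\
 &\le(K_2+K_1g)\,z+R .
\end{align*}
The second line uses $g_N\le g+|g_N-g|$, with the minimum bounded by $K_1z$
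against $g$ and by $2K_0$ against $|g_N-g|$. Taking $x=x'$ gives the bound on
$w_t$. Now take $(x,x')=(X_i(t),\bar X_i(t))$. The noise cancels in
$X_i-\bar X_i$ and $\nabla V$ is $L_V$-Lipschitz, so
\[
 z(t)\le\int_0^t\{\Lambda_sz(s)+R(s)\}\,ds .
\]
Gr\"onwall's lemma completes the proof.
\end{proof}

\subsection{Mean-field decay and single-exponential bounds}

\begin{corollary}[Mean-field convergence]\label{cor:mf}
For all $t\ge0$, $\KL(\mu_t\|\pi)\le e^{-2\eps\alpha t}\KL(\mu_0\|\pi)$.
Consequently,
\[
 W_2(\mu_t,\pi)\le Ce^{-\eps\alpha t},\qquad m_2(\mu_t)\le C,\qquad
 \Lambda_t\le\Lambda+Ce^{-\eps\alpha t}.
\]
\end{corollary}

\begin{proof}
Fix $t$. Since $m_2(\mu_s)$ is bounded on $[0,t]$,
Proposition~\ref{prop:coupling} gives $\E z(t)\to0$ as $N\to\infty$. Hence
$P_{N,t}^{(1)}\to\mu_t$ weakly. By \ref{F:kl} and \eqref{eq:target},
\[
 \KL(\mu_t\|\pi)\le\liminf_{N\to\infty}\frac1N\KL(P_t^N\|\Pi_N)
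 \le e^{-2\eps\alpha t}\KL(\mu_0\|\pi).
\]
The other claims follow because $\pi\in T_2(1/\alpha)$ and $\|\nabla V\|$ is
Lipschitz.
\end{proof}

\begin{corollary}[Finite-time bound for the joint law]\label{cor:finite}
For all $N\ge1$ and $t\ge0$,
\[
 W_2^2(P_t^N,\mu_t^{\otimes N})+\KL(P_t^N\|\mu_t^{\otimes N})
 \le C(e^{2\Lambda t}-1).
\]
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:mf}, $\int_s^t\Lambda_r\,dr\le\Lambda(t-s)+C$ and
$\E R(s)^2\le C/N$. Minkowski's inequality in \eqref{eq:coupling} gives
\[
 \E z(t)^2\le C(e^{2\Lambda t}-1)/N,\qquad
 \E\|w_t\|_\infty^2\le Ce^{2\Lambda t}/N .
\]
The Wasserstein term is at most $N\E z(t)^2$.

For the entropy, put $b_t:=v_{\mu_t}-\eps\nabla V$. This field is
deterministic, and it is $\Lambda_t$-Lipschitz by Lemma~\ref{lem:B}. Thus
$\bar X_i$ is a measurable function of $(X_i(0),W_i)$. Since $X_i$ has drift
$b_t+w_t$, it is the same function of $X_i(0)$ and
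$W_i+(2\eps)^{-1/2}\int_0^\cdot w_s(X_i(s))\,ds$. Apply \ref{F:girsanov} in
$\R^{dN}$, conditionally on $X(0)$. Entropy decreases under measurable maps,
so
\begin{equation}\label{eq:girsanov}
 \KL(P_t^N\|\mu_t^{\otimes N})
 \le\frac1{4\eps}\int_0^t\E\sum_{i=1}^N\|w_s(X_i(s))\|^2\,ds
 \le C(e^{2\Lambda t}-1).\qedhere
\end{equation}
\end{proof}

\section{Uniform-in-time propagation of chaos by cutoff}\label{sec:cutoff}

Three of the four discrepancies are controlled by the Wasserstein distance
between joint laws. The argument is the one used for $\rho=\pi$ in
\cite[Section 4]{BK}.

\begin{lemma}[From the joint law to marginals and empirical measures]\label{lem:transfer}
Let $X\sim P$ be exchangeable, let $\rho\in\mathcal P_2$, and put
$\delta:=N^{-1}W_2^2(P,\rho^{\otimes N})$. Then
\[
 W_2^2(P^{(n)},\rho^{\otimes n})\le n\delta,\qquad
 \E W_2^2(\mu_X^N,\rho)\le2\delta+2s_N(\rho).
\]
If $k\in C_b^4$, then also
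$\{\E\,\KSD_\pi(\mu_X^N,\rho)\}^2\le C\{1+m_2(\rho)\}(\delta+1/N)$.
\end{lemma}

\begin{proof}
Couple $X$ optimally with $Y\sim\rho^{\otimes N}$. The $n$ coordinates with
the smallest values of $\E\|X_i-Y_i\|^2$ couple $P^{(n)}$ with
$\rho^{\otimes n}$ at cost at most $n\delta$. For the other two claims, use
the triangle inequality through $\mu_Y^N$. Pairing $X_i$ with $Y_i$ gives
$\E W_2^2(\mu_X^N,\mu_Y^N)\le\delta$. By \eqref{eq:xi-lip} and
Cauchy--Schwarz,
$\E\,\KSD_\pi(\mu_X^N,\mu_Y^N)\le C\{1+m_2(\rho)\}^{1/2}\delta^{1/2}$.
Finally, \eqref{eq:variance} controls $\KSD_\pi(\mu_Y^N,\rho)$.
\end{proof}

The next lemma is the usual Lyapunov estimate, as in
\cite[Proposition 5.2]{BK}. In this section it serves only to bound the
i.i.d.\ term $s_N(\mu_t)$.

\begin{lemma}[The sampling term]\label{lem:tails}
Under Assumption~\ref{ass:tails}, $\sup_t\int e^{a\|x\|^2}d\mu_t<\infty$ for
$a:=\min\{a_0,m/4\}$. In particular, $s_N(\mu_t)\le Cr_{N,d}$.
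\end{lemma}

\begin{proof}
By Corollary~\ref{cor:mf}, $\|v_{\mu_t}\|_\infty\le C$. So
$f(x):=e^{a\|x\|^2}$ satisfies
\[
 b_t\cdot\nabla f+\eps\Delta f
 =\{2a\,x\cdot b_t+2a\eps d+4a^2\eps\|x\|^2\}f
 \le\{C(1+\|x\|)-a\eps m\|x\|^2\}f\le C-f .
\]
It\^o's formula for $e^tf(\bar X(t))$, with localization and Fatou's lemma,
gives $\int f\,d\mu_t\le\int f\,d\mu_0+C$. Now apply \ref{F:FG}.
\end{proof}

\begin{theorem}[Uniform-in-time propagation of chaos]\label{thm:main}
Let Assumption~\ref{ass:core} hold, and let
$\theta=\theta(2\Lambda)=\eps\alpha/(\Lambda+\eps\alpha)$, with $\Lambda$ as
in \eqref{eq:Lambda}. For all $t\ge0$ and $1\le n\le N$,
\begin{align}
 W_2^2(P_{N,t}^{(n)},\mu_t^{\otimes n})&\le CnN^{-\theta},\label{eq:m1}\\
 \E W_2^2(\mu_t^N,\mu_t)&\le CN^{-\theta}+2s_N(\mu_t),\label{eq:m2}\\
 \E\,\KSD_\pi(\mu_t^N,\mu_t)&\le CN^{-\theta/2}
   \qquad\text{if }k\in C_b^4,\label{eq:m3}\\
 \|P_{N,t}^{(n)}-\mu_t^{\otimes n}\|_\TV&\le C\sqrt n\,N^{-\theta/2}.
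   \label{eq:m4}
\end{align}
If Assumption~\ref{ass:tails} also holds, the last term in \eqref{eq:m2} is
at most $Cr_{N,d}$.
\end{theorem}

\begin{proof}
Put
\[
 \delta_t:=\frac1NW_2^2(P_t^N,\mu_t^{\otimes N}),\qquad
 \tau_t:=\frac1n\|P_{N,t}^{(n)}-\mu_t^{\otimes n}\|_\TV^2 .
\]
Corollary~\ref{cor:finite} and \eqref{eq:blocks} give
$\delta_t+\tau_t\le Ce^{2\Lambda t}/N$. For a second bound, use the triangle
inequality through the target, followed by $\Pi_N\in T_2(1/\alpha)$ and
\eqref{eq:blocks}. Proposition~\ref{prop:target} and Corollary~\ref{cor:mf}
then give
\begin{equation}\label{eq:long}
 \delta_t+\tau_t
 \le\frac CN\{\KL(P_t^N\|\Pi_N)+\KL(\mu_t^{\otimes N}\|\Pi_N)\}
 \le C(e^{-2\eps\alpha t}+1/N).
\end{equation}
For every $L\ge0$,
\begin{equation}\label{eq:cutoff}
 \min\{e^{Lt}/N,\ e^{-2\eps\alpha t}+1/N\}\le2N^{-\theta(L)},
\end{equation}
as one sees by using the first entry for
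$t\le(\log N)/(L+2\eps\alpha)$ and the second afterwards. Hence
$\delta_t+\tau_t\le CN^{-\theta}$. The bound on $\tau_t$ is \eqref{eq:m4}.
Since $m_2(\mu_t)\le C$, Lemma~\ref{lem:transfer} turns the bound on
$\delta_t$ into \eqref{eq:m1}--\eqref{eq:m3}. The last claim is
Lemma~\ref{lem:tails}.
\end{proof}

\section{The exponents from moving-product entropy}\label{sec:entropy}

\subsection{A second use of the Girsanov bound}

Theorem~\ref{thm:main} already gives a polynomial rate in each discrepancy.
We now treat the remaining exponents of \cite{BK}. They are expressed through
$\kappa:=1/(2\eps\lambda)$, where $\lambda>0$ satisfies
\begin{equation}\label{eq:lambda}
 \sup_{N,t}\int e^{\lambda G_t}\,d\mu_t^{\otimes N}<\infty,\qquad
 G_t(x):=\sum_{i=1}^N\|v_{\mu_x^N}(x_i)-v_{\mu_t}(x_i)\|^2 .
\end{equation}
Following \cite{JW,BK}, we close the entropy estimate with the variational
inequality. One lemma supplies both the existence of $\lambda$ and the
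passage to KSD.

\begin{lemma}[Concentration of the velocity]\label{lem:conc}
Under Assumption~\ref{ass:tails}, there is $c>0$ such that, for all $N$ and
$t$,
\[
 \E\exp\{cN\,\KSD_\pi^2(\mu_Y^N,\mu_t)\}\le3,\qquad Y\sim\mu_t^{\otimes N}.
\]
In particular, \eqref{eq:lambda} holds for some $\lambda>0$.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be independent random signs, and put
$S:=\sum_i\sigma_i\xi(Y_i)$ and $\Sigma:=\sum_i\|\xi(Y_i)\|_\Hd^2$. By
\eqref{eq:rkhs} and Lemma~\ref{lem:tails}, $\E e^{\beta\Sigma}\le e^{MN}$ for
some $\beta,M>0$ independent of $N$ and $t$. By symmetrization, the
expectation in the statement is at most $\E\exp(4c\|S\|_\Hd^2/N)$.

Condition on $Y$. Khintchine's inequality in each coordinate of an
orthonormal basis, followed by Minkowski's inequality, gives
$\E_\sigma\|S\|_\Hd^{2p}\le(2p-1)!!\,\Sigma^p$. On the event
$\{\Sigma\le N/(16c)\}$, summing the exponential series yields
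\[
 \E_\sigma\exp(4c\|S\|_\Hd^2/N)\le(1-8c\Sigma/N)^{-1/2}\le\sqrt2 .
\]
On its complement we use $\|S\|_\Hd^2\le N\Sigma$. For small $c$, that part
contributes at most
\[
 \E\big[e^{4c\Sigma};\,\Sigma>N/(16c)\big]
 \le\exp\{MN-(\beta-4c)N/(16c)\}\le1 .
\]
The last claim holds because $G_t(x)\le CN\,\KSD_\pi^2(\mu_x^N,\mu_t)$, by
\eqref{eq:rkhs}.
\end{proof}

\begin{theorem}[Entropy exponents]\label{thm:entropy}
Let Assumptions~\ref{ass:core} and~\ref{ass:tails} hold. Take any $\lambda>0$
satisfying \eqref{eq:lambda}, and let $\kappa=1/(2\eps\lambda)$. Then
\eqref{eq:m3} and \eqref{eq:m4} hold with $\theta=\theta(\kappa/2)$.
Moreover, \eqref{eq:m1} and \eqref{eq:m2} hold with
$\theta=\theta(\kappa/2+\ell)$ for every $\ell\ge0$ such that either
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $(x-y)\cdot\{b_t(x)-b_t(y)\}\le\frac\ell2\|x-y\|^2$ for all $t,x,y$, or
\item $\mu_t\in T_2(Ce^{\ell t})$ for all $t$.
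\end{enumerate}
Condition \textup{(a)} always holds with $\ell=2\sup_t\Lambda_t<\infty$.
\end{theorem}

\begin{proof}
Let $A(t):=(4\eps)^{-1}\int_0^t\E G_s(X(s))\,ds$. By \eqref{eq:girsanov},
$\KL(P_t^N\|\mu_t^{\otimes N})\le A(t)<\infty$. The variational inequality in
\ref{F:kl} gives $\lambda\E G_t(X(t))\le A(t)+C$. Thus
$A'\le\frac\kappa2(A+C)$ almost everywhere, and
\[
 \KL(P_t^N\|\mu_t^{\otimes N})\le C(e^{\kappa t/2}-1),\qquad
 \E G_t(X(t))\le Ce^{\kappa t/2}.
\]
By \eqref{eq:blocks}, and by the variational inequality with
Lemma~\ref{lem:conc},
\[
 \tau_t+\{\E\,\KSD_\pi(\mu_t^N,\mu_t)\}^2\le Ce^{\kappa t/2}/N .
\]
The matching long-time bounds come from \eqref{eq:long} and
Lemma~\ref{lem:transfer}, so \eqref{eq:cutoff} proves the first claim.

For the second claim it suffices, in the same way, to show
$N\delta_t\le Ce^{(\kappa/2+\ell)t}$. In case (b), this follows from the
entropy bound, since $T_2$ tensorizes \cite[Section 9.2]{BGL}. In case (a),
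the vector $Z:=(X_i-\bar X_i)_{i\le N}$ satisfies
$\frac d{dt}\|Z\|\le\frac\ell2\|Z\|+G_t(X(t))^{1/2}$ almost everywhere. Hence
\[
 (N\delta_t)^{1/2}\le(\E\|Z(t)\|^2)^{1/2}
 \le C\int_0^te^{\ell(t-s)/2+\kappa s/4}\,ds
 \le Ce^{(\ell/2+\kappa/4)t}.\qedhere
\]
\end{proof}

\subsection{Comparison with the exponents of Banerjee and Kim}

The constant $\kappa$ of \cite{BK} is defined by \eqref{eq:lambda}, and its
$\ell$ by condition (b). There, (b) is deduced from (a) and the extra
hypothesis $\mu_0\in T_2(C_0)$, which Theorem~\ref{thm:entropy} does not
need. Since $\theta$ is decreasing, that theorem implies each bound in
Table~\ref{tab:rates} that involves $\kappa$.

It remains to check that $2\Lambda\le\Lc$. Put
$K_{\mathrm{lip}}:=K_2+K_1(\|\nabla V(0)\|+L_V)$, as in
\cite[Section 7.4]{BK}. The proof of \cite[Proposition 5.8]{BK} sets
$\Lc=C_\eta+L_0/2$. Its constants are chosen so that the Gr\"onwall
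coefficient $C_\eta+\eta\,m_2(\bar\mu_t^N)$ dominates
$2\eps L_V+4K_{\mathrm{lip}}\{\int(1+\|y\|)^2d\bar\mu_t^N\}^{1/2}$ in every
configuration, and so that
\[
 \E\exp\Big(2\eta\int_0^tm_2(\bar\mu_s^N)\,ds\Big)\le Ce^{L_0t}.
\]
Jensen's inequality and $m_2(\mu_t)\to m_2(\pi)$ give
$L_0\ge2\eta\,m_2(\pi)$. Taking a configuration whose points all have norm
$m_2(\pi)^{1/2}$, we conclude that
\[
 \Lc\ge C_\eta+\eta\,m_2(\pi)
 \ge2\eps L_V+4K_{\mathrm{lip}}\{1+m_2(\pi)^{1/2}\}\ge2\Lambda .
\]
One may also read $\Lc$ as any $L\ge0$ for which
$\E\|Z(t)\|^2\le Ce^{Lt}$. The proof of Theorem~\ref{thm:main} then gives
\eqref{eq:m1}--\eqref{eq:m3} with $\theta(L)$, because
$N\delta_t\le\E\|Z(t)\|^2$.

\section{Conclusion and discussion}

The growth rate $\Lambda$ does not depend on $\mu_0$ and stays bounded as
$\eps\downarrow0$. The exponent in Theorem~\ref{thm:main} is therefore of
order $\eps$ for small noise, whereas the growth rates of order $1/\eps$ in
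\cite[Section 9.2]{BK} give exponents of order $\eps^2$. The prefactors still
depend on $\eps$, and we do not claim that the exponent is optimal.

Banerjee and Kim suggest in \cite[Section 9.1]{BK} that, without exponential
moments, localization might give metric bounds in probability, though not
total variation bounds. Theorem~\ref{thm:main} gives bounds in expectation
and in total variation, assuming of the initial law only that
$\KL(\mu_0\|\pi)<\infty$. We have not reproved the exact entropy-dissipation
identities of \cite{BK}, since propagation of chaos requires only the
inequality \eqref{eq:target}.

\end{document}
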